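# How Much Memory Does a Learning Automaton Need to Solve a Markov Decision Process?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recursive automata sampling algorithm of Chang, Fu, Hu, and Marcus solves a Markov decision process with horizon $H$ by running one learning automaton inside another, so that their numbers of memory states multiply. We ask whether this is necessary. We prove that every recursive design of this kind needs $\epsilon^{-H+o(1)}$ memory states to find an $\epsilon$-optimal action. We then construct a single automaton that, for fixed horizon, action set, and confidence, needs only $\epsilon^{-1}$ states and $\epsilon^{-2}$ expected samples, up to logarithmic factors. A variant with $\epsilon^{-2}$ states, again up to logarithmic factors, estimates the optimal value. These exponents are optimal and are the same as for a one-stage problem. The state space is arbitrary, and no gap between action values is assumed.**

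***Index Terms*—Finite memory, learning automata, Markov decision process (MDP), sampling.**

## I. Introduction

Take an MDP with horizon $H$, an arbitrary measurable state set $X$, and a finite action set $A$ with $|A|\ge2$. Action $a$ in state $x$ yields the reward $R(x,a,w)\in[0,1]$ and the next state $f(x,a,w)$, where $w$ is a fresh uniform random number. The optimal values are given by $V_H^*=0$ and

$$Q_i^*(x,a)=E_w\big[R(x,a,w)+V_{i+1}^*(f(x,a,w))\big],\qquad V_i^*(x)=\max_{a\in A}Q_i^*(x,a).$$

For an initial state $x_0$, the *action problem* is to output an $a$ with $Q_0^*(x_0,a)\ge V_0^*(x_0)-\epsilon$. The *value problem* is to output a number within $\epsilon$ of $V_0^*(x_0)$. In both, the MDP is available only through simulation, and the answer must be correct with probability at least $1-\delta$ on every MDP with the given $H$ and $A$.

The recursive automata sampling algorithm (RASA) [6] addresses both problems by placing a learning automaton at each node of a sampled tree. The response that an automaton receives is produced by the automaton one stage below it. A depth-first implementation therefore keeps $H$ automata alive at once. Its memory does not depend on $|X|$, but the number of memory states is a product of $H$ factors. How many states does the problem itself require?

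This note shows that the horizon does not affect the exponent. For fixed $H$, $|A|$, and $\delta$, the least memory that solves the action problem is

$$\log_2(1/\epsilon)+O(\log\log(1/\epsilon))\ \text{bits},$$

and for the value problem the leading term is $2\log_2(1/\epsilon)$. The simulator holds the current sampled path, which the automaton cannot read. Our *shared-counter automaton* (SCA) attains these bounds with a nearly optimal number of samples. By contrast, a recursive design needs $(1-o(1))\log_2(1/\epsilon)$ bits at each of its $H$ stages. The saving comes from letting a stage use the low-order digits of its parent's counter at moments when those digits are zero.

Counting the states of a learning automaton goes back to Tsetlin [20]. Hellman and Cover determined the limits of finite memory for hypothesis testing [12] and two-armed bandits [8], and Leighton and Rivest did so for estimating a probability [14]. See [3] for a survey. These works concern a single stage, and our lower bounds for unrestricted automata adapt their arguments. We know of no earlier determination of the memory exponent for any $H\ge2$.

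Work on simulation-based planning has concentrated on the number of samples. Sparse sampling [13] and adaptive multistage sampling [5] have the same recursive structure as RASA. Grill *et al.* [11] obtain improved bounds that depend on the action gaps. Using multilevel Monte Carlo [10], Syed and Wang [19] and Sun *et al.* [18] estimate Lipschitz nested expectations of fixed depth with a sample exponent arbitrarily close to two. Multilevel methods for discounted Bellman equations appear in [1] and [2]. We take from this literature the idea of telescoping over accuracies. Our contribution is to reach the optimal memory exponent, and to do so while keeping the sample exponent two.

We also use a standard device from the simulation of new coins from old [16], namely sampling a power series through a randomly chosen term. Cook and Mertz [7] showed that an explicitly given deterministic tree can be evaluated without storing one value per level. Our conclusion is similar in spirit, but their algebraic method rereads its input, whereas here every sample is fresh.

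Section II describes SCA, and Section III states the results, which are proved in the appendices. Section IV illustrates the state count, and Section V concludes.

## II. Algorithm

An *automaton* works on a stack that holds the current sampled path $x_0,\dots,x_i$. It has finitely many memory states, of four kinds.

- A *sampling* state carries an action $a$. A fresh $w$ is drawn, $f(x_i,a,w)$ is pushed, and the automaton is shown $R(x_i,a,w)$.
- A *return* state discards the top of the stack.
- An *idle* state does nothing.
- A *halting* state carries an output.

The next memory state is drawn from a fixed distribution that depends only on the current one and, after a sample, on the reward. As in [12], the transition probabilities are arbitrary real numbers. The automaton has no clock and cannot read the stack. It must halt with probability one, without sampling at stage $H$ or discarding $x_0$. Its *size* is its number of memory states. Its *cost* is its expected number of samples, maximized over MDPs and starting states.

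A *stage-$i$ routine* is an automaton that starts with a stage-$i$ state $x$ on top, never discards $x$, and halts with $x$ on top and output $\pm1$. Its runs at $x$ are independent and identically distributed (i.i.d.). One routine calls another by containing a separate copy of it for each memory state from which the call is made. Thus a product of $j$ runs takes at most $2j$ copies, and a random choice among routines takes one copy of each and one more state. A fair random sign takes three states.

Fix $\eta\in(0,1]$, to be chosen later, and put

$$b=2e^{\eta},\qquad \gamma=\eta/20.$$

A sequence of routines $(Y_k)_{k\ge0}$ has *overhead* $M\ge1$ if each $Y_k$ has size at most $Mb^k$ and cost at most $Mb^{2k}$. It is an *expansion* of $u$ if, for every MDP and every $x$,

$$u(x)=\sum_{k\ge0}2^{-k}E[Y_k(x)].\tag{1}$$

We think of $Y_k$ as a random $k$th binary digit of $u$, and we usually omit $x$. If $u$ and $v$ have expansions with overhead $M$ and $|\alpha|+|\beta|\le1$, then $\alpha u+\beta v$ has one with overhead $6M$. It is obtained by *mixing*: choose at random among the two digits, suitably signed, and a fair sign.

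The main step of SCA is to convert an expansion of $u$ into an expansion of a multiple of $u^+=\max\{u,0\}$. Fig. 1 gives the construction, in which $\nu(j)$ denotes the exponent of 2 in the positive integer $j$.

---

**Input:** an expansion $(Y_k)$ of $u$.

**Logarithmic digit $Z_k$.** Choose one of the following.

- With probability $1/2$, return a run of $Y_k$.
- For each $j\ge2$ with $2j\le k$, with probability $4^j\gamma^{j-1}/j$, return $(-1)^j$ times the product of $j$ runs of $Z_{k-2j}$.
- Otherwise, return a fair sign.

**Comparator $T_k$.** Let $L=2^{k+1}-1$, and start a counter at 0 on the line $\{-L,\dots,L\}$. For $1\le j\le L$, the edges $\{j-1,j\}$ and $\{-j,-j+1\}$ have *level* $\nu(j)$. Repeat the following until the counter reaches $\pm L$, and then return its sign.

- Choose left or right with equal probabilities, and let $\ell$ be the level of that edge.
- With probability $1-b^{-\ell}$, stay in place.
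- Otherwise, if left was chosen, move with probability $1/2$. If right was chosen, run $Z_\ell$ and move with probability $(1+\gamma Z_\ell)/2$.

**Agreement routine $F_k$.** Run $T_{k-1}$ four times, where $T_{-1}$ is a fair sign, and let $S$ be the number of outputs $+1$. Run $Z_k$ once, and set
$$G=\tfrac16\left[\tbinom{4-S}{2}+\tbinom S2(1+\gamma Z_k)\right].$$
Return a random sign with mean $\tfrac52(G-\tfrac23)$.

**Output digit $Y_k^+$.** Choose one of the following.

- With probability $\frac13\ln\frac43$, return $+1$.
- For each $j\ge1$ with $\lfloor j/2\rfloor\le k$, with probability $2^{\lfloor j/2\rfloor}(3/5)^j/(3j)$, return $(-1)^{j-1}$ times the product of $j$ runs of $F_{k-\lfloor j/2\rfloor}$.
- Otherwise, return a fair sign.

Fig. 1. The routines of SCA.

---

The comparator is a Tsetlin-type counter that decides the sign of $u$ at resolution about $2^{-k}/\gamma$. It calls $Z_\ell$, which has roughly $2^\ell$ states, on only $2^{k-\ell+1}$ edges. Each level thus contributes roughly $2^k$ states. The factor $b^{-\ell}$ keeps the expensive digits from being called too often. The routine $F_k$ measures how often independent comparisons agree, and these agreement probabilities turn out to determine $u^+$ exactly.

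SCA is assembled backward in the stages, beginning with fair signs as an expansion of $V_H^*=0$.

*Expectation step.* Let $(Y_k)$ be a stage-$(i+1)$ expansion of $\kappa V_{i+1}^*$, where $0<\kappa\le1$. For action $a$ and digit $k$, sample $a$. With probability $1/2$, run $Y_k$ at the new state. Otherwise, draw a sign with mean $\kappa R$ if $k=0$ and mean zero if $k>0$. Discard the new state and return the sign. This is an expansion of $(\kappa/2)Q_i^*(\cdot,a)$.

*Maximum step.* Combine the actions in a balanced binary tree, using mixing, Fig. 1, and the identity $\max\{u,v\}=v+(u-v)^+$.

*Root.* For the action problem, use comparators for differences of $Q_0^*$-values in a knockout tournament. For the value problem, use comparators for $V_0^*-t$ in a bisection over $t\in[0,H]$. The parameters are given in Appendix IV.

Each routine in Fig. 1 uses only input digits of index at most $k$, so the resulting automaton is finite.

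## III. Analysis of SCA

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. In the three lemmas, $(Y_k)$ is an expansion of $u$ with overhead $M$. A counter adds logarithms of odds, so the first lemma rewrites (1) in logarithmic form.

*Lemma 3.1:* The sequence $(Z_k)$ has overhead $10M$. The numbers $\lambda_k=\ln(1+\gamma E[Z_k])$ satisfy $|\lambda_k|\le2\gamma$ and
$$\sum_{k\ge0}2^{-k}\lambda_k=\gamma u/2.$$

The next lemma gives the exact output distribution of the comparator.

*Lemma 3.2:* The sequence $(T_k)$ has overhead $C\eta^{-2}M$, and
$$P(T_k=1)=\frac{e^{z_k}}{1+e^{z_k}},\qquad z_k=\sum_{\ell=0}^k2^{k-\ell}\lambda_\ell.$$
Moreover,
$$|z_k-2^{k-1}\gamma u|\le2\gamma.\tag{2}$$

*Lemma 3.3:* The sequence $(Y_k^+)$ is an expansion of $\gamma u^+/6$ with overhead $C\eta^{-2}M$.

A maximum therefore increases the overhead but leaves the growth rate $b$ unchanged. To state the main result, let $\epsilon,\delta\in(0,1/8]$ and put
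$$D=\frac{\ln(1/\delta)}{\epsilon},\qquad n=H\lceil\log_2|A|\rceil,\qquad \Lambda=\Big(2+\frac{\ln D}{n}\Big)^{n}.$$

*Theorem 3.1:*

1) SCA solves the action problem with size at most $\Lambda^CD$ and cost at most $\Lambda^CD^2$.
2) SCA solves the value problem with size at most $\Lambda^CD/\epsilon$ and cost at most $\Lambda^CD^2$.

For fixed $H$ and $|A|$, the factor $\Lambda^C$ is polylogarithmic in $D$. Uniformly in all parameters, SCA uses $O(H\log|A|+\log D)$ bits. One-stage arguments in the style of [12] and [14] show that the exponents of $\epsilon$ cannot be improved.

*Theorem 3.2:* Every automaton that solves the action problem has size at least $cD$. Every automaton that solves the value problem has size at least $cD/\epsilon$. In both cases the cost is at least $cD/\epsilon$.

We finally show that recursion in the manner of RASA cannot attain these bounds. A *recursive automaton* consists of finite automata $\mathcal A_0,\dots,\mathcal A_{H-1}$, each of which halts with probability one wherever it is invoked. Every invocation of $\mathcal A_i$ starts from the same initial distribution. In each nonhalting state, $\mathcal A_i$ samples the action attached to that state and, if $i<H-1$, invokes $\mathcal A_{i+1}$ once at the sampled state. It then makes a random transition that depends on its own state, the reward, and the output of $\mathcal A_{i+1}$. The outputs passed between stages may be arbitrary messages.

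RASA and the algorithms of [5] and [13] have this form when their registers have finite precision. Let $m_i$ be the number of nonhalting states that $\mathcal A_i$ can visit in some MDP.

*Theorem 3.3:* Let $\epsilon\le10^{-3}$ and $\delta\le1/8$. If a recursive automaton solves the action problem, then
$$m_i\ge\frac{c}{\epsilon\ln(1/\epsilon)},\qquad i=0,\dots,H-1.$$
All $\prod_i m_i$ joint states are reachable, so it has at least $\big(c/(\epsilon\ln(1/\epsilon))\big)^H$ memory states.

The bound on $m_i$ holds however large the other automata are and however many samples they take. In particular, a large parent cannot correct the bias of a small child.

## IV. Numerical Example

To isolate the effect of sharing, we count the configurations of $H$ nested counters whose outermost counter is the line of $T_k$. That line has $2^{k+2}-2$ edges. If every edge calls another line of the same length, there are $(2^{k+2}-2)^H$ tuples of edges. If an edge of level $\ell$ calls only the line of $T_\ell$, the number $B_H(k)$ of tuples satisfies $B_0=1$ and $B_H(k)=\sum_{\ell\le k}2^{k-\ell+1}B_{H-1}(\ell)$. Hence
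$$B_H(k)=2^H\sum_{j=0}^k\binom{j+H-1}{H-1}2^j.$$

**TABLE I. Configurations of Nested Counters for $k=19$**

| $H$ | Recursive | Shared |
|---|---|---|
| 1 | $2.1\times10^6$ | $2.1\times10^6$ |
| 2 | $4.4\times10^{12}$ | $8.0\times10^7$ |
| 3 | $9.2\times10^{18}$ | $1.6\times10^9$ |

Table I evaluates these formulas. It leaves out the other routines in Fig. 1 and the rescaling at each stage. Those contribute large factors, which we have not tried to optimize.

## V. Concluding Remarks

The analysis of RASA in [6] assumes a uniform positive gap between the best and second-best actions at every state and stage. SCA needs no such assumption, because Lemma 3.3 is an identity that holds at ties as well. If there is a gap $\theta$ at the initial state alone, taking $\epsilon<\theta$ yields the optimal action with probability at least $1-\delta$.

Since $\min\{u,v\}=-\max\{-u,-v\}$, Theorem 3.1 also holds for zero-sum games in which the players move at alternate stages. Discounting can be included by scaling the reward in the expectation step. For a fixed discount factor, action set, and confidence, truncation at $H=O(\log(1/\epsilon))$ then solves infinite-horizon problems with $O(\log(1/\epsilon))$ bits.

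We have determined the leading term of the memory requirement, but not the next one. Our lower bound for unrestricted automata does not grow with $H$. It remains open whether $O(1/\epsilon)$ states suffice when $H=2$, and whether polynomially many states in $H$ suffice at fixed accuracy.

## Appendix I. Proof of Lemma 3.1

The routine is well defined, because $\sum_{j\ge2}4^j\gamma^{j-1}/j\le8\gamma/(1-4\gamma)\le1/2$. The bound $|\lambda_k|\le2\gamma$ follows from $|E[Z_k]|\le1$.

Put $y_k=\gamma E[Z_k]$. Independence of the runs gives
$$y_k=\frac\gamma2E[Y_k]+\sum_{j\ge2,\ 2j\le k}\frac{4^j(-y_{k-2j})^j}{j}.$$
Multiply by $2^{-k}$, sum over $k$, and substitute $\ell=k-2j$. All series converge absolutely, and $\sum_{j\ge2}(-y)^j/j=y-\ln(1+y)$. Thus
$$\sum_k2^{-k}y_k=\frac{\gamma u}2+\sum_\ell2^{-\ell}(y_\ell-\lambda_\ell),$$
which is the stated identity.

The size $s_k$ and cost $t_k$ of $Z_k$ satisfy
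$$s_k\le Mb^k+4+\sum_{j\ge2,\ 2j\le k}2j\,s_{k-2j},\qquad t_k\le Mb^{2k}+\sum_{j\ge2,\ 2j\le k}j\,t_{k-2j}.$$
Since $b\ge2$ and $\sum_{j\ge2}2j4^{-j}=7/18$, induction gives $s_k\le10Mb^k$ and $t_k\le10Mb^{2k}$. ∎

## Appendix II. Proof of Lemma 3.2

*Output distribution.* Write $\ell(j)$ for the level of the edge $\{j-1,j\}$. The counter is a birth–death chain. It crosses an edge of level $\ell$ to the right with probability $b^{-\ell}e^{\lambda_\ell}/4$ and to the left with probability $b^{-\ell}/4$. Define $U(0)=0$ and $U(j)-U(j-1)=\lambda_{\ell(j)}$. Before absorption the chain is reversible with respect to $e^U$, and the edge $\{j-1,j\}$ has resistance
$$r_j=4b^{\ell(j)}e^{-U(j)}.$$

We use two standard network identities [15, Ch. 2]. The odds of reaching $L$ before $-L$ equal the resistance of the left half of the line divided by that of the right half. The expected number of steps spent at $j$, starting from $j$, is $e^{U(j)}$ times the effective resistance between $j$ and $\{-L,L\}$.

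Exactly $2^{k-\ell}$ integers in $[1,L]$ have $\nu(j)=\ell$, so $U(L)=z_k=-U(-L)$. Since $\nu(2^{k+1}-j)=\nu(j)$, we have $\ell(j-L)=\ell(j)$ for $1\le j\le L$. Hence $U(j-L)=U(j)-z_k$ and $r_{j-L}=e^{z_k}r_j$. The odds are therefore $e^{z_k}$. Inequality (2) follows from Lemma 3.1 by bounding the tail $\sum_{\ell>k}2^{k-\ell}\lambda_\ell$.

*Size.* The routine has one state per position and one copy of $Z_\ell$ per edge of level $\ell$. Its size is at most
$$2^{k+2}+10M\sum_{\ell=0}^k2^{k-\ell+1}b^\ell\le C\eta^{-1}Mb^k.$$

*Cost.* We first show that $U$ is nearly linear. Put $\mu=z_k/2^{k+1}$, so that $|\mu|\le2\gamma$. For $1\le j\le L$, the number of integers $i\in[1,j]$ with $\nu(i)=\ell'$ differs from $j2^{-\ell'-1}$ by at most $1/2$. The difference is zero if $\ell'<\nu(j)$. Thus $|U(j)-\mu j|\le\gamma(k-\nu(j)+1)$. Passing from $j$ to $j-1$ changes $U(j)-\mu j$ by at most $4\gamma$, and $U$ is odd. Consequently, at both endpoints $j$ of any edge of level $\ell$,
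$$|U(j)-\mu j|\le\gamma(k-\ell)+1.\tag{3}$$

Let $j>-L$ be the left endpoint of an edge of level $\ell$. The effective resistance from $j$ to the boundary is at most the resistance on either side of $j$. Use the edges $\{i-1,i\}$ with $i>j$ if $\mu\ge0$, and those with $i\le j$ otherwise. In both cases $\mu(j-i)\le0$. By (3), the expected number of steps spent at $j$ is at most
$$\sum_i4b^{\ell(i)}e^{U(j)-U(i)}\le Ce^{\gamma(k-\ell)}\sum_{\ell'=0}^k(2e^\gamma)^{k-\ell'}b^{\ell'}\le C\eta^{-1}e^{\gamma(k-\ell)}b^k,$$
where we used $2e^\gamma/b=e^{-19\eta/20}$.

Each such step calls $Z_\ell$ with probability $b^{-\ell}/2$, and there are $2^{k-\ell+1}$ edges of level $\ell$. The expected number of calls to $Z_\ell$ is therefore at most $C\eta^{-1}(2e^\gamma b)^{k-\ell}$. Given the past, each call has expected cost at most $10Mb^{2\ell}$. The total cost is at most
$$C\eta^{-1}Mb^{2k}\sum_{\ell=0}^k(2e^\gamma/b)^{k-\ell}\le C\eta^{-2}Mb^{2k}.\qquad∎$$

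## Appendix III. Proof of Lemma 3.3

We have $(2-\gamma)/6\le G\le1+\gamma$, so $|\frac52(G-\frac23)|\le1$ and $F_k$ is well defined. The specified probabilities in $Y_k^+$ sum to at most $\frac13[\ln\frac43-\ln(1-\frac35\sqrt2)]<1$, so $Y_k^+$ is well defined too.

Set $z_{-1}=0$, so that $z_k=2z_{k-1}+\lambda_k$ for all $k\ge0$. With $p=P(T_{k-1}=1)$, the mean of $G$ in $F_k$ is
$$g_k=(1-p)^2+p^2e^{\lambda_k}=\frac{1+e^{z_k}}{(1+e^{z_{k-1}})^2}.$$
The weighted logarithms telescope:
$$\sum_{k=0}^K2^{-k}\ln g_k=2^{-K}\ln(1+e^{z_K})-2\ln2.$$
By (2), the first term on the right tends to $\gamma u^+/2$. Hence
$$\sum_{k\ge0}2^{-k}\ln(2g_k)=\gamma u^+/2.\tag{4}$$

Let $\phi_k=E[F_k]$. Then $2g_k=\frac43(1+\frac35\phi_k)$. Substituting $\ell=k-\lfloor j/2\rfloor$ in the definition of $Y_k^+$ and using absolute convergence, we obtain
$$3\sum_k2^{-k}E[Y_k^+]=\sum_\ell2^{-\ell}\Big[\ln\tfrac43+\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\big(\tfrac35\phi_\ell\big)^j\Big]=\sum_\ell2^{-\ell}\ln(2g_\ell).$$
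By (4), $(Y_k^+)$ is an expansion of $\gamma u^+/6$.

The routine $F_k$ needs a bounded number of copies and runs of $T_{k-1}$ and $Z_k$, so $(F_k)$ has overhead $C\eta^{-2}M$. The same holds for $(Y_k^+)$, because $\sum_j2j\,b^{-\lfloor j/2\rfloor}\le\sum_j2j\,2^{-\lfloor j/2\rfloor}<\infty$. ∎

## Appendix IV. Proof of Theorem 3.1

Choose $\eta=\min\{1,n/\ln D\}$. Each of
$$2^n,\quad H,\quad |A|,\quad \ln D,\quad \eta^{-n},\quad D^\eta\tag{5}$$
is then at most $\Lambda^C$.

*Expansions at the root.* An expectation step adds at most five states and one sample to each digit. It multiplies the overhead by at most six and the scale $\kappa$ by $1/2$.

Given expansions of $\kappa u$ and $\kappa v$, mixing gives one of $\kappa(u-v)/2$, and Lemma 3.3 gives one of $\gamma\kappa(u-v)^+/12$. Mix the latter, with weight $1/2$, and the expansion of $\kappa v$, with weight $\gamma/24$. The result is an expansion of $(\gamma\kappa/24)\max\{u,v\}$, and the overhead has grown by a factor of at most $C\eta^{-2}$.

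Repeating actions if necessary, each stage has $\lceil\log_2|A|\rceil$ rounds of pairwise maxima, so there are $n$ rounds in all. By (5) and a final mixing, there is a known $\kappa\in[\Lambda^{-C},1]$ such that $\kappa u$ has an expansion with overhead $\Lambda^C$ for each of the functions
$$u=Q_0^*(\cdot,a)-Q_0^*(\cdot,a'),\qquad u=V_0^*-t\quad(0\le t\le H).$$
Here a constant in $[-1,1]$ is expanded by a biased sign followed by fair signs.

*Sign tests.* Let $\epsilon',\delta'\le1/8$, and suppose that $D'=\ln(1/\delta')/\epsilon'\le\Lambda^CD$. Take the least $k$ with $2^{k-1}\gamma\kappa\ge2D'$, and run the comparator $T_k$ for $\kappa u$. If $|u|\ge\epsilon'$, then by (2), $z_k$ has the sign of $u$ and $|z_k|\ge\ln(1/\delta')$. The comparator then returns the wrong sign with probability at most $\delta'$. If $|u|<\epsilon'$, we regard either output as correct.

We have $2^k\le\Lambda^CD$, and so, by (5),
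$$b^k\le(2^k)^{1+2\eta}\le\Lambda^CD.$$
By Lemma 3.2, the test has size at most $\Lambda^CD$ and cost at most $\Lambda^CD^2$.

*Action problem.* Compare an incumbent action with each remaining action in turn, keeping the winner. Use $\epsilon'=\epsilon/|A|$ and $\delta'=\delta/|A|$, so that $D'\le|A|^2D$. With probability at least $1-\delta$, every winner is within $\epsilon'$ of the better action of its pair. The last incumbent is then $\epsilon$-optimal. The automaton contains at most $|A|^2$ tests and runs fewer than $|A|$ of them, which proves 1).

*Value problem.* Perform $J=\lceil\log_2(H/\epsilon)\rceil\le\Lambda^C$ bisection steps on $[0,H]$. Use $\epsilon'=\epsilon/2$ and $\delta'=\delta/J$, so that $D'\le2JD$. With probability at least $1-\delta$, $V_0^*(x_0)$ lies within $\epsilon/2$ of the final interval, whose length is at most $\epsilon$. Output its midpoint. The automaton contains fewer than $2^J\le2H/\epsilon$ tests and runs $J$ of them, which proves 2). ∎

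## Appendix V. Proof of Theorem 3.2

We use the spanning-forest formula for a finite absorbing Markov chain [9, Ch. 6, Sec. 3]. Give each spanning forest directed toward the absorbing states the product of its transition probabilities as weight. The probability of absorption in a set $E$ is then the fraction of the total weight carried by forests that connect the initial state to $E$.

Suppose that at most $m$ rows of the transition matrix have the form $qP_1+(1-q)P_0$, where $P_0$ and $P_1$ are probability vectors depending on the row, and that the other rows do not depend on $q\in(0,1)$. A forest uses one entry from each transient row. Therefore
$$P_q(E)=\frac{N_E(s)}{N(s)},\qquad s=\frac q{1-q},\tag{6}$$
where $N_E$ and $N$ are polynomials of degree at most $m$ with nonnegative coefficients, and $N$ does not depend on $E$.

Consider MDPs that move from $x_0$ to an absorbing state with zero reward.

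- For the action problem, action 1 pays a Bernoulli($q$) reward and the other actions pay $1/2$. Put $J=1$, $q_0=\frac12-\frac32\epsilon$, and $q_1=\frac12+\frac32\epsilon$.
- For the value problem, all actions pay a Bernoulli($q$) reward. Put $J=\lfloor1/(6\epsilon)\rfloor$ and $q_j=\frac14+3j\epsilon$ for $0\le j\le J$.

In both cases the sets $E_j$ of correct outputs for $q_j$ are disjoint. For an automaton of size $m$, the reachable pairs (memory state, stack depth) form a chain to which (6) applies, because only rows at depth zero depend on $q$.

Let $\psi_j(y)=\ln N_{E_j}(e^y)$ and $y_j=\ln(q_j/(1-q_j))$. Each $\psi_j$ is convex with derivative in $[0,m]$, and $y_{j+1}-y_j\le16\epsilon$. Correctness at $q_j$ and $q_{j+1}$ gives
$$[\psi_{j+1}(y_{j+1})-\psi_{j+1}(y_j)]-[\psi_j(y_{j+1})-\psi_j(y_j)]\ge2\ln\frac{1-\delta}\delta.$$
By convexity, $\psi_{j+1}'(y_{j+1})-\psi_j'(y_j)\ge cD$. Summing over $j$ gives $m\ge cJD$, which proves both size bounds.

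Finally, the automaton distinguishes Bernoulli($q_0$) from Bernoulli($q_1$) with both error probabilities at most $\delta$. By Wald's bound [21], its expected number of samples is at least $(1-2\delta)\ln((1-\delta)/\delta)$ divided by the Kullback–Leibler divergence, which is at most $48\epsilon^2$. ∎

## Appendix VI. Proof of Theorem 3.3

We use two classical inequalities, with zeros and poles counted with multiplicity.

- *Obrechkoff* [17]: A nonzero polynomial of degree at most $m$ with nonnegative coefficients has at most $2\alpha m/\pi$ zeros in $\{s\ne0:|\arg s|\le\alpha\}$, for $0<\alpha<\pi/2$.
- *Borwein and Erdélyi* [4], in a weakened form: A rational function $F$ that is bounded on $\mathbb R$ and has poles $p_j$ satisfies
$$|F'(\xi)|\le2\sup_{\mathbb R}|F|\sum_j|\xi-p_j|^{-1},\qquad\xi\in\mathbb R.\tag{7}$$

Let $x_q$ be a state at which action 1 pays a Bernoulli($q$) reward, the other actions pay $1/2$, and every action leads to an absorbing state with zero reward. Its value is $\varphi(q)=\max\{q,1/2\}$. When $\mathcal A_i$ runs at $x_q$, its child's output has a fixed distribution, so (6) holds with $m=m_i$. For $i=0$, the argument of Appendix V gives $m_0\ge cD$. Now fix $i\ge1$ and write $m=m_i$.

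*Step 1: The output probabilities of $\mathcal A_i$ must approximate $\varphi$.* Let $\mathcal E$ be their linear span as functions of $q\in[1/3,2/3]$. This finite-dimensional space contains the constants. We claim that some element of $\mathcal E$ is uniformly within $\epsilon/2$ of $\varphi$.

If not, the Hahn–Banach and Riesz theorems give a signed measure of total variation one that annihilates $\mathcal E$ and integrates $\varphi$ to more than $\epsilon/2$. Since it annihilates constants, it equals $(\pi_+-\pi_-)/2$ for probability measures $\pi_\pm$. The output of $\mathcal A_i$ has the same distribution for $q\sim\pi_+$ as for $q\sim\pi_-$, whereas
$$\int\varphi\,d\pi_+-\int\varphi\,d\pi_->\epsilon.$$

Construct an MDP with zero rewards before stage $i$. After root action 1, the transition into stage $i$ draws $x_q$ with $q\sim\pi_+$. After any other root action it uses $\pi_-$. The intermediate states record only the stage and this sign. Construct a second MDP by interchanging $\pi_+$ and $\pi_-$.

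In both MDPs, $\mathcal A_{i-1}$ receives i.i.d. responses with the same distribution, so the output at the root also has the same distribution. But action 1 is the only $\epsilon$-optimal action in the first MDP and is not $\epsilon$-optimal in the second. This contradicts $\delta<1/2$ and proves the claim.

*Step 2: The approximant has few poles near the kink.* Substitute
$$q(t)=\frac{1+2t^2}{3(1+t^2)},\qquad s(t)=\frac{q(t)}{1-q(t)}=\frac{1+2t^2}{2+t^2}.$$
By Step 1 and (6), there is a rational function $g(t)=P(s(t))/N(s(t))$, with $\deg P\le m$, such that $|g(t)-\varphi(q(t))|\le\epsilon/2$ on $\mathbb R$. It has at most $2m$ poles.

On the complex disk $|t-1|\le\rho\le1/2$, the map $s$ is analytic and injective, and
$$|s(t)-1|=\frac{|t^2-1|}{|t^2+2|}\le\frac54\rho.$$
Hence $|\arg s(t)|\le5\pi\rho/8$ there. Obrechkoff's inequality, applied to $N$, shows that $g$ has at most $2m\rho$ poles in the disk. Thus the $j$th nearest pole to 1 is at distance at least
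$$\min\{j/(2m),1/2\}\ge j/(4m).\tag{8}$$

*Step 3: Approximating the kink forces $m$ to be large.* Put $h=50\epsilon\le1/20$ and
$$F(t)=\frac{g(t+h)-g(t-h)}{2h}.$$
This is within $0.01$ of the corresponding difference quotient of $\varphi(q(t))$. Since $|q'|\le1/3$, we have $|F|\le1$ on $\mathbb R$. The function $\varphi(q(t))$ is constant on $[-1,1]$ and has slope at least $0.15$ on $(1,1.1]$. Hence $F(1-h)\le0.01$ and $F(1+h)\ge0.14$. In particular $m\ge1$, and some $\xi\in[1-h,1+h]$ satisfies $F'(\xi)\ge1/(1000\epsilon)$.

If $h>1/(16m)$, then $m>1/(800\epsilon)$, as required. Otherwise, note that the poles of $F$ are among those of $g$ shifted by $\pm h$. By (8), both shifts of the $j$th pole are at distance at least $j/(4m)-2h\ge j/(8m)$ from $\xi$. Inequality (7) gives
$$\frac1{1000\epsilon}\le32m\sum_{j=1}^{2m}\frac1j\le32m(1+\ln 2m).$$
Therefore $m\ge c/(\epsilon\ln(1/\epsilon))$.

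*Step 4: All joint states are reachable.* For each $i$, choose one of the $m_i$ states, say $\sigma_i$, and an MDP state $\bar x_i$ at which $\mathcal A_i$ can reach $\sigma_i$. Form the disjoint union of these MDPs and add states $x_0,\dots,x_H$. At $x_i$, for $i<H$, let each action behave as it does at $\bar x_i$ with probability $1/2$, and lead to $x_{i+1}$ otherwise. With positive probability, $\mathcal A_0$ reaches $\sigma_0$ and samples $x_1$, then $\mathcal A_1$ reaches $\sigma_1$ and samples $x_2$, and so on. The joint state $(\sigma_0,\dots,\sigma_{H-1})$ is thus reachable. ∎
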